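\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sj}{\mathsf{s}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Convergence Criterion for the Nonlinear Regime\\ of Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nonlinear Partial Differential Equation (PDE), the Neural Tangent Kernel (NTK) of a Physics-Informed Neural Network (PINN) is random and moves during training, even at infinite width. Bonfanti, Bruno and Cipriani, who identified this effect, showed that the Gauss--Newton flow converges if the Jacobian keeps full rank, and left open whether it does. We answer this question for networks of any depth and a class of operators that includes every quadratic scalar PDE, however degenerate. The gradient, Levenberg--Marquardt and Gauss--Newton flows reach zero loss with probability tending to one if and only if the absolute value of the pointwise residual, as a function of the derivatives of the solution, has no positive local minimum. Quadratic equations, such as the eikonal and planar Monge--Amp\`ere equations, always pass this test, whereas cubic equations can fail it. We also identify the random limit of the entire NTK trajectory, uniformly over all training times, with no assumption on the course of training.
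\end{abstract}

\section{Introduction}

A PINN \cite{raissi} approximates the solution of a PDE by minimizing the squared residual at a set of collocation points. If the equation is linear and the network is wide, training is governed by an almost constant matrix, the NTK \cite{jacot,wang}. Bonfanti, Bruno and Cipriani \cite{bbc} showed that this description breaks down for nonlinear equations. With one hidden layer, the NTK at initialization has a random limit (their Theorem 3.4). It is not constant in time, provided that training approximates the solution of the PDE in $C^k$ (their Proposition 3.5). They also proved that the Gauss--Newton flow converges if the Jacobian has full rank at all times (their Theorem 4.2). They left two questions open: does the Jacobian keep full rank, and do the eigenvalues of the NTK stay away from zero?

\paragraph{Related works.}
For linear PDEs, convergence of wide shallow PINNs is known for gradient descent \cite{gao,lyu}, natural gradient descent \cite{xu}, and regularized Newton and Gauss--Newton methods \cite{riedl}. For nonlinear PDEs, Zhao and Luo \cite{zhao} prove convergence to critical points in a random feature model. The closest global result is due to Sirignano, Spiliopoulos and Cohen \cite{ssc}. They treat semilinear elliptic equations whose linearization is everywhere surjective, with one hidden layer scaled by $m^{-s}$, $1/2<s<1$, so that the limit is deterministic. They use the continuous loss and obtain convergence to the solution of the PDE, which our results do not give. Other scalings are also studied in \cite{zhou}.

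Outside PINNs, lazy training \cite{chizat} gives approximation on bounded time intervals for smooth losses, and on the whole half-line for strongly convex ones. Liu, Zhu and Belkin \cite{liu20,liu22} observed that a nonlinear output map makes the NTK move, and that convergence persists if the derivative of that map is bounded away from zero. Gauss--Newton flows for regression are analyzed in \cite{arbel,cayci}. These global convergence arguments rely on a nondegeneracy that fails for equations such as $|\nabla u|^2=f$, $\det D^2u=f$, or the test problem $u\,\partial_xu=f$ of \cite{bbc}. For these equations the NTK is singular at some states of the network, however wide it is.

\paragraph{Our contributions.}
We work in the NTK scaling of \cite{bbc}, at any fixed depth, and prove three results.
\begin{itemize}
\item The limit theorem of \cite{bbc} extends from $t=0$ to all of $[0,\infty)$. The limit is given by an explicit ordinary differential equation with Gaussian initial data. In the regular case the error is $m^{-1/2}$ up to logarithms, uniformly in time (Theorem~\ref{thm:limit}). For every nonlinear analytic scalar PDE, the limit kernel of gradient flow moves from the first instant, almost surely (Proposition~\ref{prop:moves}).
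\item The full-rank hypothesis can be replaced by a necessary and sufficient condition on the PDE alone. The same condition decides convergence for first- and second-order flows (Theorem~\ref{thm:criterion}), and it leads to a lower bound on the eigenvalues for all times (Proposition~\ref{prop:eig}).
\item The condition holds for every solvable quadratic scalar equation, and the degree two cannot be raised (Corollary~\ref{cor:quadratic} and Section~\ref{sec:cases}).
\end{itemize}
Our tools are the wide-network estimates of \cite{lee19,liu20}, \L{}ojasiewicz-type length bounds \cite{kurdyka,absil}, avoidance of strict saddles \cite{lee16,panageas}, and the desingularized Newton field of Branin and Smale \cite{branin,smale}. The main step is to show that the Gauss--Newton flow, which is singular at the saddles and could hit them in finite time, almost surely misses them.

Section~\ref{sec:pinn} fixes the setting, Section~\ref{sec:ntk} describes the limit of the NTK, and Section~\ref{sec:conv} gives the convergence criterion. Section~\ref{sec:cases} applies it to specific equations. Complete proofs are in the appendices.

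\section{Physics-Informed Neural Networks}\label{sec:pinn}

Consider a PDE of order $k$ for $u:\Omega\to\R^{d_{\rm out}}$, where $\Omega\subset\R^d$ is a space or space-time domain. As in \cite{bbc}, we collect the derivatives of $u$ in the vector
\[
\Phi[u](x)=(\partial^\nu u(x))_{|\nu|\le k}\in\R^q .
\]
Fix distinct points $x_1,\dots,x_n\in\overline\Omega$. At $x_i$, the equation or the boundary condition reads
\[
R_i(\Phi[u](x_i))=0,\qquad R_i:\R^q\to\R^{e_i}\ \text{smooth}.
\]
The map $R_i$ includes the coefficients, the data and the square root of the loss weight at $x_i$. For $z=(z_1,\dots,z_n)\in\R^N$, $N=nq$, put
\[
r(z)=(R_i(z_i))_{i\le n}\in\R^e,\qquad \Lambda(z)=Dr(z)=\diag(DR_i(z_i)).
\]
We call $z_i$ the $i$-th \emph{block} of $z$. A \emph{trap} of $R_i$ is a local minimizer of $|R_i|$ at which $R_i\ne0$. A \emph{saddle} of a scalar $R_i$ is a critical point at which $R_i\nabla^2R_i$ has a negative eigenvalue.

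For example, the eikonal equation $|\nabla u|^2=1$ gives $R_i=|p|^2-1$, where $p$ stands for $\nabla u$. Its critical points are those with $p=0$. They are all saddles, and there is no trap.

\section{Neural Tangent Kernel for PINNs}\label{sec:ntk}

We use a network with $H\ge1$ hidden layers of width $m$:
\[
h^1=W^0x+b^0,\qquad h^{l+1}=\tfrac1{\sqrt m}W^l\sigma(h^l)+b^l\quad(1\le l\le H),\qquad u_\theta=h^{H+1}.
\]

\begin{assumption}[on the network]\label{ass:net}
The activation $\sigma$ is smooth and is not a polynomial. It grows at most polynomially, as does each of its derivatives. The entries of the initial parameter vector $\theta_0$ are independent $\mathcal N(0,1)$ variables.
\end{assumption}

This covers $\tanh$, $\sin$, softplus and GELU. Set $z(\theta)=(\Phi[u_\theta](x_i))_{i\le n}$ and
\[
L=\tfrac12|r(z(\theta))|^2,\qquad J=\Lambda\,Dz,\qquad \Theta=Dz\,Dz^T,\qquad K=JJ^T=\Lambda\Theta\Lambda^T .
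\]
Thus $K$ is the NTK of the PINN and $\Theta$ is the NTK of the derivatives. The factorization of $K$ is taken from \cite{bbc}. For $\gamma\in[0,1]$ we train all parameters by
\begin{equation}\label{eq:flow}
\dot\theta=-J^T\big(\gamma I+(1-\gamma)K\big)^{-1}r,\qquad \theta(0)=\theta_0 .
\end{equation}
This is gradient flow for $\gamma=1$ and the Levenberg--Marquardt flow for $0<\gamma<1$. For $\gamma=0$ it is the Gauss--Newton flow $\dot\theta=-(J^TJ)^\dagger\nabla L$, which we consider on the open set where $J$ has full row rank. Let $[0,T_+)$ be the maximal interval of existence. Along \eqref{eq:flow},
\begin{equation}\label{eq:res}
\dot r=-g(K)r,\qquad \gamma|\dot\theta|^2\le-\dot L,\qquad\text{where } g(s)=\frac{s}{\gamma+(1-\gamma)s}.
\end{equation}
For $\gamma>0$ this gives $|\theta(t)-\theta_0|^2\le tL(0)/\gamma$, so $T_+=\infty$. For $\gamma=0$ it gives $r(t)=e^{-t}r(0)$, and the issue is whether $T_+=\infty$.

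\subsection{The infinite-width limit for nonlinear PDEs}

The derivatives evolve by $\dot z=v(z,\Theta(\theta(t)))$, where
\[
v(z,\Theta)=-\Theta\Lambda(z)^T\big(\gamma I+(1-\gamma)\Lambda(z)\Theta\Lambda(z)^T\big)^{-1}r(z).
\]
Appendix~\ref{app:net} defines deterministic matrices $\bar\Theta\succeq\bar\Sigma\succ0$ by a recursion over the layers. The limit dynamics is
\begin{equation}\label{eq:limit}
\dot{\bar z}=v(\bar z,\bar\Theta),\qquad \bar z(0)=Z\sim\mathcal N(0,\bar\Sigma),\qquad \bar K(t)=\Lambda(\bar z(t))\,\bar\Theta\,\Lambda(\bar z(t))^T .
\end{equation}
To control infinite time horizons we use the following condition.

\begin{assumption}[on the PDE]\label{ass:pde}
Each $R_i$ is real analytic, is not constant, has a zero, and is of one of two types.
\begin{enumerate}
\item[(a)] $DR_i\,DR_i^T\succeq\kappa^2I$ on $\R^q$ for some $\kappa>0$.
\item[(b)] $R_i$ is scalar, and each critical point with $R_i\neq0$ is a saddle or a trap. Moreover, for some finite set $S\subset\R$, $\kappa>0$ and $\alpha\in(0,1)$,
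\[
|\nabla R_i|\ge\kappa\min\{1,\dist(R_i,S)\}^\alpha\quad\text{on }\R^q .
\]
\end{enumerate}
\end{assumption}

A zero exists whenever the PDE has a classical solution. Section~\ref{sec:cases} verifies the assumption for quadratic equations, for evolution equations, for Navier--Stokes and for generic polynomials of any degree. We call the problem \emph{regular} if there is no trap and $DR_i$ has full row rank at every zero of every $R_i$. Define
\[
\Delta_m(T)=\sup_{0\le t<T}\Big(|z(\theta(t))-\bar z(t)|+\|K(t)-\bar K(t)\|\Big),
\]
with $\Delta_m(T)=\infty$ if either flow stops before $T$.

\begin{theorem}\label{thm:limit}
Under Assumption~\ref{ass:net}, the networks of all widths can be coupled with $Z$ so that the following limits hold in probability as $m\to\infty$, for some constant $c$.
\begin{enumerate}
\item[(i)] For arbitrary smooth $R_i$, $\gamma>0$ and $T<\infty$, we have $\sqrt m\,(\log m)^{-c}\Delta_m(T)\to0$.
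\item[(ii)] Under Assumption~\ref{ass:pde}, $\Delta_m(\infty)\to0$ for every $\gamma>0$. If there is no trap, this also holds for $\gamma=0$.
\item[(iii)] If in addition the problem is regular, then $\sqrt m\,(\log m)^{-c}\Delta_m(\infty)\to0$ for every $\gamma\in[0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:limit}. The trajectory has bounded length, so $\Theta$ stays close to $\bar\Theta$ even though $K$ changes. The limit trajectory almost surely ends at a local minimum of $|r|$, and such a point holds nearby trajectories forever.
\end{proof}

For $H=1$, evaluating (i) at $t=0$ gives the limit in Theorem 3.4 of \cite{bbc}. The next result removes the hypothesis of successful training from their Proposition 3.5. It also turns their lower bound on the Hessian for quadratic $R_i$ into an exact limit for all analytic $R_i$.

\begin{proposition}\label{prop:moves}
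Let Assumption~\ref{ass:net} hold and let $\gamma=1$. Suppose that all $R_j$ are analytic, and that $R_i$ is scalar and not affine. Then $\bar K_{ii}(0)$ has no atoms, and $\frac{d}{dt}\bar K_{ii}(0)\ne0$ almost surely. Moreover, for each $T>0$, in probability,
\begin{align*}
\sup_{t\le T}\|K(t)-K(0)\|&\to\sup_{t\le T}\|\bar K(t)-\bar K(0)\|,\\
\|\nabla_\theta^2(R_i\circ z_i)(\theta_0)\|&\to\|\bar\Theta_{ii}^{1/2}\,\nabla^2R_i(Z_i)\,\bar\Theta_{ii}^{1/2}\|,
\end{align*}
and both limits are almost surely positive.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:moves}. If the kernel did not move, $R_i$ would solve the infinity-Laplace equation on $\R^q$ after a linear change of variables. Smooth entire solutions of that equation are affine.
\end{proof}

\section{Convergence results}\label{sec:conv}

We say that training \emph{succeeds} if $T_+=\infty$ and $L(t)\to0$. A sequence of events holds \emph{with overwhelming probability} if its probability is $1-O(m^{-A})$ for every $A>0$.

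\begin{theorem}\label{thm:criterion}
Let Assumptions~\ref{ass:net} and \ref{ass:pde} hold, and fix $\gamma\in[0,1]$. Training succeeds with probability tending to one as $m\to\infty$ if and only if no $R_i$ has a trap. More precisely:
\begin{enumerate}
\item[(i)] Suppose there is no trap. With probability tending to one, $T_+=\infty$ and $\theta(t)$ converges to a point of zero loss. The probability is overwhelming if the $R_i$ grow at most polynomially. For $\gamma=0$, on this event $J(t)$ has full row rank and $r(t)=e^{-t}r(0)$ for all $t\ge0$.
\item[(ii)] Suppose there is a trap. There are $c_0,p_0>0$ such that, for all large $m$, with probability at least $p_0$,
\[
\inf_{t<T_+}L(t)\ge c_0\qquad\text{and}\qquad\lim_{t\uparrow T_+}\lmin(K(t))=0 .
\]
For $\gamma=0$, on this event the Jacobian loses rank at the finite time $T_+$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:criterion}.
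\end{proof}

The criterion does not involve the depth, the activation or the damping. We now turn to the second question of \cite{bbc}, and set
\[
\lambda_m=\inf_{t<T_+}\lmin(K(t)),\qquad \bar\lambda=\inf_{t\ge0}\lmin(\bar K(t)).
\]

\begin{proposition}\label{prop:eig}
Let Assumptions~\ref{ass:net} and \ref{ass:pde} hold for a regular problem.
\begin{enumerate}
\item[(i)] On the event of Theorem~\ref{thm:criterion}(i), $K(t)$ has a positive definite limit and the loss decays exponentially.
\item[(ii)] Suppose that $\gamma=0$, or that $\nabla^2R_i$ has rank at least two at every critical point of every scalar $R_i$. Then, on the same event, $\lambda_m>0$ and $L(t)\le e^{-2g(\lambda_m)t}L(0)$. Moreover $\lambda_m\to\bar\lambda$ in probability, and $\bar\lambda>0$ almost surely.
\item[(iii)] The variable $\bar\lambda$ is bounded below by a deterministic positive constant if and only if every $R_i$ is of type (a).
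\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:criterion}.
\end{proof}

\subsection{Second-order optimization methods}

Under the Gauss--Newton flow each residual moves toward zero at a prescribed speed, so it cannot skip a critical value of $R_i$ that lies on its way. For the eikonal equation, $|p|^2-1$ never has to cross the critical value $-1$. For $\det D^2u=f>0$, however, a negative initial determinant must pass through zero, which is the value taken at the singular point $D^2u=0$. The flow must therefore cross the singular level while missing the singular point.

A full-rank initialization does not ensure this. We multiply the vector field by $\det K$, which makes it smooth and turns the singular point into an equilibrium. Almost surely only one collocation point can become singular at a time, and in that case the equilibrium has an unstable direction (Lemma~\ref{lem:avoid}). This gives an unconditional form of Theorem 4.2 of \cite{bbc} for quadratic equations.

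\begin{corollary}\label{cor:quadratic}
Let Assumption~\ref{ass:net} hold. Suppose that each $R_i$ is either affine and surjective, or a nonconstant scalar polynomial of degree at most two that has a zero. Then, for every $\gamma\in[0,1]$, training succeeds with overwhelming probability. In particular, the Gauss--Newton flow keeps full rank for all time.
\end{corollary}
\begin{proof}
Affine surjective maps are of type (a). Let $R_i(\zeta)=\frac12\zeta^TA\zeta+b\cdot\zeta+b_0$. If $b\notin\operatorname{range}A$, then $|\nabla R_i|\ge\dist(b,\operatorname{range}A)>0$, and $R_i$ is of type (a). Otherwise
\[
R_i(\zeta)=s+\tfrac12(\zeta-\zeta_0)^TA(\zeta-\zeta_0),\qquad A\ne0 .
\]
Diagonalizing $A$ gives $|\nabla R_i|^2\ge2a_*|R_i-s|$, where $a_*$ is its smallest nonzero singular value. All critical points have the value $s$. If $s\ne0$, then $sA$ has a negative eigenvalue, since otherwise $|R_i|\ge|s|$ and there would be no zero. Thus $R_i$ is of type (b) and has no trap, and Theorem~\ref{thm:criterion}(i) applies.
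\end{proof}

\section{Test cases}\label{sec:cases}

We examine specific equations analytically, with affine surjective boundary conditions.

\paragraph{Degenerate quadratic equations.}
Corollary~\ref{cor:quadratic} covers $|\nabla u|^2=f\ge0$, the planar equation $\det D^2u=f$, the $2$-Hessian equation in any dimension $d\ge2$, and $u\,\partial_xu=f$. These problems are regular when $f(x_i)\ne0$ at the interior points. They satisfy the rank condition in Proposition~\ref{prop:eig}(ii), except for the eikonal equation with $d=1$. Their spectral gap is then positive but random, with no deterministic lower bound.

\paragraph{Evolution equations and Navier--Stokes.}
A system $\partial_\tau u=F$, where $F$ is analytic in $u$ and its spatial derivatives, is of type (a), because $DR_i$ contains an identity block. This includes Burgers, Korteweg--de Vries and Allen--Cahn.

The planar incompressible Navier--Stokes system with velocity $(u,v)$ is also of type (a). For $\mu\in\R^3$ and unit weights, let $\rho=|DR_i^T\mu|$. The entries of $DR_i^T\mu$ associated with $u_\tau,v_\tau,u_x,v_y,u_y,v_x$ are
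\[
\mu_1,\quad \mu_2,\quad u\mu_1+\mu_3,\quad v\mu_2+\mu_3,\quad v\mu_1,\quad u\mu_2 .
\]
Since $|u\mu_1||v\mu_2|=|v\mu_1||u\mu_2|\le\rho^2$, one of $|u\mu_1|$ and $|v\mu_2|$ is at most $\rho$. Hence $|\mu_3|\le2\rho$ and $|\mu|^2\le6\rho^2$.

\paragraph{Generic polynomials.}
Let $R_i$ be a polynomial $P$ of degree at least two in some of the coordinates, with a zero. Suppose that all critical points of $P$ are nondegenerate, and that its leading homogeneous part has no critical point other than $0$. These last two conditions are generic. Then $|\nabla P|\to\infty$ at infinity, so there are finitely many critical points. Each with $P\ne0$ is a saddle or a trap, and near a critical point with value $s$ we have $|\nabla P|^2\ge c|P-s|$. Thus (b) holds with $\alpha=1/2$, and Theorem~\ref{thm:criterion} decides convergence.

\paragraph{Cubic equations.}
The problem $1+(u')^2-\epsilon(u')^3=0$ on $(0,1)$, with $u(0)=0$ and $\epsilon>0$, has a unique classical solution. Its slope exceeds $1/\epsilon$. Slope zero is a trap, so Corollary~\ref{cor:quadratic} is false in degree three. Failure can even be almost certain. An initial slope below $2/(3\epsilon)$ must pass through that value, where the residual exceeds $4/(27\epsilon^2)$. The loss is nonincreasing, and its initial value is bounded in probability uniformly in $m$ and $\epsilon\le1$. Hence, for fixed collocation points with at least one in the interior,
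\[
\lim_{\epsilon\downarrow0}\ \limsup_{m\to\infty}\ \Prob(\text{training succeeds})=0 .
\]

The $4$-Laplace equation $-\operatorname{div}(|\nabla u|^2\nabla u)=1$ also has traps. With $p=\nabla u$ and $A=D^2u$, its residual is $-(1+Q)$, where $Q=|p|^2\operatorname{tr}A+2p^TAp$. Near $p=0$, $A=I$, the function $Q$ is comparable to $|p|^2$, so this point is a trap. The identity $p\cdot\nabla_pQ=2Q$ gives $|\nabla Q|\ge c\sqrt Q$ there. The proof of Theorem~\ref{thm:criterion}(ii) needs only this local inequality, applied with all interior blocks at the trap. All the flows \eqref{eq:flow} therefore fail with probability bounded away from zero as $m\to\infty$.

\subsection{Limitations}

Our results concern continuous-time training on fixed collocation points. They do not bound the error between those points, and they do not select among several solutions of the PDE; for the question of when residual minimization solves the equation, see \cite{esteve}. We do not track how the required width depends on $n$.

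Neither condition in Assumption~\ref{ass:pde}(b) can be dropped from the criterion. For $R_i=(u')^3-1$, the gradient inequality holds and there is no trap, but a negative slope must cross zero, so Gauss--Newton fails with probability at least $1/2$. For $R_i=1+u'e^{-u'}$, all critical points are saddles, but the gradient inequality fails at infinity. Gauss--Newton then fails whenever an initial slope exceeds $1$, because that residual cannot decrease below $1$. Equations with degenerate saddles, including Monge--Amp\`ere in dimension three and higher, remain open.

\section{Conclusion}

The NTK of a nonlinear PINN is random and time-dependent, but its whole trajectory has a finite-dimensional description. Within the class of Assumption~\ref{ass:pde}, wide networks reach zero loss with high probability exactly when the pointwise residual has no trap. Second-order methods change the rate of convergence, as shown in \cite{bbc}, but they succeed in this sense on the same equations as gradient flow.

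\appendix
\section*{Supplemental Material}

Appendix~\ref{app:net} contains the estimates on wide networks, and Appendix~\ref{app:flow} studies the flows \eqref{eq:flow}. Appendices~\ref{app:limit}, \ref{app:moves} and \ref{app:criterion} prove the results of the main text. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. Constants may depend on the points, the $R_i$, $\sigma$, $H$ and $\gamma$, but not on $m$. We use freely that the zero set of a nonzero real analytic function on a Euclidean space is Lebesgue null.

\section{Details about the NTK of the derivatives}\label{app:net}

The \emph{jet} of a scalar function is the vector of its derivatives of order at most $k$ at $x_1,\dots,x_n$. It lies in $\R^{N_0}$, where $N_0=N/d_{\rm out}$. By the chain rule, the jet of $\sigma\circ h$ is $\sj(y)$, where $y$ is the jet of $h$. The map $\sj$ is smooth, and it and all its derivatives grow at most polynomially.

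Let $\one$ be the jet of the constant $1$, and let the columns of $X$ be the jets of the $d$ coordinate functions. Put $\Sigma^1=\Theta^1=XX^T+\one\one^T$ and, with $y\sim\mathcal N(0,\Sigma^l)$,
\[
\Sigma^{l+1}=\E[\sj(y)\sj(y)^T]+\one\one^T,\qquad
\Theta^{l+1}=\Sigma^{l+1}+\E[D\sj(y)\,\Theta^l\,D\sj(y)^T].
\]
Up to a reordering of coordinates, $\bar\Sigma=I_{d_{\rm out}}\otimes\Sigma^{H+1}$ and $\bar\Theta=I_{d_{\rm out}}\otimes\Theta^{H+1}$.

The first lemma is of a known type. See \cite{lyu} and the work on the differential NTK cited there; the induction over layers follows \cite{jacot}.

\begin{lemma}\label{lem:pos}
$\bar\Theta\succeq\bar\Sigma\succ0$.
\end{lemma}
\begin{proof}
The first inequality is clear. Suppose $c^T\Sigma^2c=0$. By continuity, the functional $\varphi\mapsto\sum c_{i\nu}\partial^\nu\varphi(x_i)$ annihilates $\sigma(w\cdot x+b)$ for all $w,b$. Differentiating at $w=0$, it annihilates $\sigma^{(|\nu|)}(b)x^\nu$ for all $b$ and all multi-indices $\nu$. No derivative of $\sigma$ vanishes identically, so it annihilates every polynomial. Polynomials realize arbitrary jets at distinct points, hence $c=0$.

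Next, $D\sj(y)$ is triangular, with diagonal entries $\sigma'(h(x_i))$. It is invertible for some $y$, so the image of $\sj$ contains an open set. If $\Sigma^l\succ0$ and $c^T\Sigma^{l+1}c=0$, then $c\cdot\sj$ vanishes everywhere, and again $c=0$.
\end{proof}

Let $y^l$ be the matrix whose rows are the jets of the neurons of $h^l$, and let $|y^l|_\infty$ be its largest row norm. With $\sj$ acting row by row,
\[
y^1=W^0X^T+b^0\one^T,\qquad y^{l+1}=m^{-1/2}W^l\sj(y^l)+b^l\one^T .
\]

\begin{lemma}\label{lem:init}
The law of $z(\theta_0)$ converges to $\mathcal N(0,\bar\Sigma)$ in total variation, and $\E\|\Theta(\theta_0)-\bar\Theta\|^2=O(1/m)$. With overwhelming probability at $\theta_0$, we have $\Theta\succeq\bar\Sigma/2$, $|z|\le\log m$, and $|y^l|_\infty\le\log m$ for all $l$.
\end{lemma}
\begin{proof}
Let $\xi',\xi''$ be independent copies of $\theta_0$. For neuron $j$ of layer $l$, let $Y^l_j=(y,y',y'')$ consist of its jet and the derivatives of that jet in the parameter directions $\xi'$ and $\xi''$. Condition on the parameters of the earlier layers in all three vectors. The $Y^l_j$ are then independent centered Gaussians with a common covariance $C^l$. We have $C^1=\diag(\Sigma^1,\Sigma^1,\Sigma^1)$ and $C^{l+1}=\frac1m\sum_jF(Y^l_j)$, where
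\[
F(y,y',y'')=ww^T+\diag\big(\one\one^T,\ \sj\sj^T+\one\one^T,\ \sj\sj^T+\one\one^T\big),\qquad w=(\sj,\,D\sj\,y',\,D\sj\,y''),
\]
and $\sj$, $D\sj$ are evaluated at $y$.

Put $\mathcal T(C)=\E F(\mathcal N(0,C))$ and $\bar C^l=\diag(\Sigma^l,\Theta^l,\Theta^l)$, so that $\mathcal T(\bar C^l)=\bar C^{l+1}$. Along a segment $C_t$ of covariance matrices, Gaussian integration by parts gives $\frac d{dt}\E\psi=\frac12\E\operatorname{tr}(\dot C_t\nabla^2\psi)$ for each entry $\psi$ of $F$. Therefore
\[
\|\mathcal T(C)-\mathcal T(\tilde C)\|\le c\,(1+\|C\|+\|\tilde C\|)^c\,\|C-\tilde C\| .
\]
By the Marcinkiewicz--Zygmund inequality, each conditional $L^s$ norm of $C^{l+1}-\mathcal T(C^l)$ is at most $c_sm^{-1/2}(1+\|C^l\|)^c$. Induction and H\"older's inequality now give
\begin{equation}\label{eq:cov}
\|C^l-\bar C^l\|_{L^s}=O(m^{-1/2})\qquad\text{for all } s<\infty \text{ and } l\le H+1 .
\end{equation}
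By Markov's inequality, $\|C^l-\bar C^l\|\le m^{-1/4}$ with overwhelming probability. Gaussian tails and a union bound give the bounds on $z$ and $y^l$.

Given the hidden layers, $(z,z',z'')=(z,Dz\,\xi',Dz\,\xi'')$ is centered Gaussian with a covariance $C$ that approximates $\diag(\bar\Sigma,\bar\Theta,\bar\Theta)$ as in \eqref{eq:cov}. A Gaussian law depends continuously in total variation on its covariance at a positive definite matrix, which proves the first claim. The $(z,z)$ block of $C$ is exactly the contribution of $(W^H,b^H)$ to $\Theta$. Hence $\Theta\succeq\bar\Sigma/2$ with overwhelming probability.

Finally, given $\theta_0$, the vectors $z'$ and $z''$ are independent with law $\mathcal N(0,\Theta)$. Conditioning first on $\theta_0$, and then instead on the hidden layers, Wick's formula gives
\begin{align*}
\E(\Theta_{ab}-\bar\Theta_{ab})^2&=\E\big[(z'_az'_b-\bar\Theta_{ab})(z''_az''_b-\bar\Theta_{ab})\big]\\
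&=\E\big[(C_{a'b'}-\bar\Theta_{ab})(C_{a''b''}-\bar\Theta_{ab})+C_{a'a''}C_{b'b''}+C_{a'b''}C_{b'a''}\big].
\end{align*}
Every factor in the last line is $O(m^{-1/2})$ in $L^2$.
\end{proof}

Fix $\beta\ge1$, and let $\mathcal B_m$ be the closed ball of radius $(\log m)^\beta$ about $\theta_0$. The next lemma adapts the argument of \cite{lee19,liu20} to jets.

\begin{lemma}\label{lem:lip}
There is $c$ such that, with overwhelming probability,
\[
\|Dz(\theta)-Dz(\theta_0)\|\le(\log m)^c\,m^{-1/2}\,|\theta-\theta_0|\qquad\text{for all }\theta\in\mathcal B_m .
\]
\end{lemma}
\begin{proof}
Write $\lesssim$ for an inequality up to a fixed power of $\log m$. Let $\Delta$ denote the change from $\theta_0$ to $\theta$, and let $\tau=|\theta-\theta_0|\lesssim1$. With overwhelming probability, $\|W^l\|\le3\sqrt m$ for $1\le l\le H$ and $|y^l|_\infty\le\log m$ at $\theta_0$.

We have $|\Delta y^1|\lesssim\tau$. If $|\Delta y^l|\lesssim\tau$, then $|y^l(\theta)|_\infty\lesssim1$, so $|\Delta\sj(y^l)|\lesssim\tau$ and $|\sj(y^l(\theta))|\lesssim\sqrt m$. The recursion gives $|\Delta y^{l+1}|\lesssim\tau$. Thus these bounds hold in every layer.

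Fix a coordinate $z_a$, and put $\delta^l=\partial z_a/\partial y^l$. Then $\delta^{H+1}$ is constant and, with $j$ indexing rows,
\[
\chi^l:=m^{-1/2}(W^l)^T\delta^{l+1},\qquad \delta^l_j=D\sj(y^l_j)^T\chi^l_j .
\]
It follows that $|\delta^l|\lesssim1$ on $\mathcal B_m$. At $\theta_0$, the matrix $\sqrt m\,\chi^l$ is a linear function of one row of $W^H$. This linear map depends only on the hidden layers, and it has norm $\lesssim1$ when they satisfy the bounds above. Conditional Gaussian tails therefore give $|\chi^l(\theta_0)|_\infty\lesssim m^{-1/2}$ with overwhelming probability. Now
\[
|\Delta\chi^l|\lesssim\tau m^{-1/2}+|\Delta\delta^{l+1}|,\qquad
|\Delta\delta^l|\lesssim|\Delta\chi^l|+|\chi^l(\theta_0)|_\infty|\Delta y^l| .
\]
Backward induction gives $|\Delta\delta^l|\lesssim\tau m^{-1/2}$. The gradients of $z_a$ with respect to $W^0$, to $W^l$ for $l\ge1$, and to $b^l$ are $\delta^1X$, $m^{-1/2}\delta^{l+1}\sj(y^l)^T$ and $\delta^{l+1}\one$. Each of them changes by $\lesssim\tau m^{-1/2}$.
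\end{proof}

Put $\lambda=\min\{1,\lmin(\bar\Sigma)/8\}$, $\lambda'=1+\|\bar\Theta\|$ and $\varepsilon_m=\sup_{\mathcal B_m}\|\Theta-\bar\Theta\|$. Lemmas~\ref{lem:init} and \ref{lem:lip} imply, for a suitable $c$,
\begin{equation}\label{eq:lazy}
\begin{gathered}
\Theta\succeq\lambda I\ \text{ on }\mathcal B_m\text{ with overwhelming probability},\\
\sqrt m\,(\log m)^{-c}\varepsilon_m\to0\ \text{ in probability}.
\end{gathered}
\end{equation}

\section{Auxiliary results on the training flows}\label{app:flow}

In Lemmas~\ref{lem:length}--\ref{lem:avoid}, the \emph{model} $z:\R^p\to\R^N$ is an arbitrary smooth map. We will apply them to the network and to the linear model $\vartheta\mapsto\bar\Theta^{1/2}\vartheta$, for which \eqref{eq:flow} produces \eqref{eq:limit}.

Under Assumption~\ref{ass:pde}, we may enlarge $S$ and $\alpha$ and decrease $\kappa$ so that they are common to all $i$, with $0\in S=-S$ and $\kappa\le1$. Then, at every $z$,
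\begin{equation}\label{eq:G}
\Lambda\Lambda^T\succeq\diag\big(\omega(r_a)^2\big)_{a\le e},\qquad \omega(s)=\kappa\min\{1,\dist(s,S)\}^\alpha .
\end{equation}

\begin{lemma}\label{lem:length}
There is a continuous function $E:\R^e\to[0,\infty)$, independent of the model, with the following properties. It is nondecreasing in each $|r_a|$ and satisfies $E(r)\le C(1+|r|^2)$. If $\Theta\succeq\lambda I$ and \eqref{eq:G} hold along a solution on $[t_0,t_1]$, then
\[
\int_{t_0}^{t_1}|\dot\theta|\,dt\le E(r(t_0))-E(r(t_1)).
\]
\end{lemma}
\begin{proof}
The hypotheses give $K\succeq\lambda\diag(\omega(r_a)^2)$.

\emph{Case $\gamma=0$.} Each nonzero $|r_a|$ has derivative $-|r_a|$, and so it meets $S$ at only finitely many times. At all other times,
\[
|\dot\theta|^2=r^TK^{-1}r=\sup_\mu\,(2\mu\cdot r-\mu^TK\mu)\le\frac1\lambda\sum_{a:\,r_a\ne0}\frac{r_a^2}{\omega(r_a)^2}.
\]
We can take $E(r)=\lambda^{-1/2}\sum_a\int_0^{|r_a|}ds/\omega(s)$, which is finite because $\alpha<1$.

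\emph{Case $\gamma>0$.} The function $g$ is operator monotone, since matrix inversion reverses order, and $g(s)\ge s$ on $[0,1]$. Hence
\[
-\dot L=r^Tg(K)r\ge\lambda Q,\qquad Q:=\sum_ar_a^2\,\omega(r_a)^2 .
\]
Let $S'$ be the finite set $\{|s|^2/2:s\in S^e\}$. We claim that
\begin{equation}\label{eq:Q}
Q\ge c\min\{1,\dist(L,S')\}^{1+\alpha}.
\end{equation}
It suffices to consider small $Q$. Let $s_a\in S$ be nearest to $r_a$. Since $|r_a|\ge|r_a-s_a|$, small $Q$ forces every $|r_a-s_a|$ to be small. If $s_a=0$, then $r_a^2\le CQ^{1/(1+\alpha)}$. If $s_a\ne0$, then $|r_a|$ is bounded below, and
\[
|r_a^2-s_a^2|\le CQ^{1/(2\alpha)}\le CQ^{1/(1+\alpha)} .
\]
Summing over $a$ proves \eqref{eq:Q}.

Thus $-\dot L\ge\psi(L)^2$, where $\psi(s)=c\min\{1,\dist(s,S')\}^{(1+\alpha)/2}$. By \eqref{eq:res}, $L$ is strictly decreasing along a nonconstant solution. Outside finitely many times,
\[
|\dot\theta|\le\sqrt{-\dot L/\gamma}\le\frac{-\dot L}{\sqrt\gamma\,\psi(L)} .
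\]
Take $E(r)=\gamma^{-1/2}\int_0^{|r|^2/2}ds/\psi(s)$, which is finite because $(1+\alpha)/2<1$.
\end{proof}

The next lemma is the stability argument of \cite{absil}, made uniform in the model.

\begin{lemma}\label{lem:trap}
Suppose that every block of $z^*$ is a zero or a trap, and that \eqref{eq:G} holds near $z^*$. For each $\delta>0$ there is $\delta'>0$, independent of the model, with the following property. If $|z(t_0)-z^*|<\delta'$ and $\lambda I\preceq\Theta\preceq\lambda'I$ on the closed unit ball about $\theta(t_0)$, then the solution has length at most $1$ after $t_0$, and $|z(t)-z^*|<\delta$ on $[t_0,T_+)$.
\end{lemma}
\begin{proof}
Each $|r_a|$ has a local minimum at $z^*$. Shrink $\delta$ so that \eqref{eq:G} and $E(r(z))\ge E(r(z^*))$ hold for $|z-z^*|\le\delta$. Choose $\delta'\le\delta/2$ so that
\[
E(r(z))-E(r(z^*))<\min\{1,\delta/(2\sqrt{\lambda'})\}\qquad\text{for }|z-z^*|<\delta'.
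\]
Until $\theta$ or $z$ reaches the boundary of its ball, Lemma~\ref{lem:length} shows that the length is strictly less than this minimum. Since $|\dot z|\le\sqrt{\lambda'}|\dot\theta|$, neither boundary is reached.
\end{proof}

We use a standard consequence of the center-stable manifold theorem \cite[Theorem III.7]{shub}, as in \cite{lee16,panageas}.
\begin{quote}
$(\ast)$ Let $V$ be a smooth vector field on $\R^p$. The points whose forward orbit converges to an equilibrium at which $DV$ has an eigenvalue with positive real part form a Lebesgue null set.
\end{quote}
Indeed, each such equilibrium has a neighborhood in which the points that remain there under all iterates of the time-one map lie in a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover all such equilibria. The preimages of the discs under the integer-time maps are null.

\begin{lemma}\label{lem:avoid}
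Let Assumption~\ref{ass:pde} hold, and let $U=\{\theta:\Theta(\theta)\succ0\}$. For almost every $\theta_0\in U$, we have $K(\theta_0)\succ0$ and the following statements hold.
\begin{enumerate}
\item[(i)] If $\gamma>0$ and $\theta(t)\to\theta^*\in U$, then every block of $z(\theta^*)$ is a zero or a trap.
\item[(ii)] If $\gamma=0$, there is no trap, and $\theta(t)\to\theta^*\in U$ as $t\uparrow T_+$, then $T_+=\infty$.
\item[(iii)] If $\gamma>0$ and the rank condition of Proposition~\ref{prop:eig}(ii) holds, then $K(\theta(t))\succ0$ whenever $\theta(t)\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $U$ the map $z$ is a submersion, so preimages of null sets are null. Also, $K$ is singular at a point of $U$ exactly when some block is a critical point of a scalar $R_i$. These critical sets are null, which proves the first assertion.

(i) The vector field is $V=-P\nabla L$, where $P=(\gamma I+(1-\gamma)J^TJ)^{-1}\succ0$. The limit $\theta^*$ is an equilibrium. Since $Dz$ is surjective there, $DR_i^TR_i=0$ for every $i$. Each block is therefore a zero, a trap or a saddle. Moreover,
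\[
\nabla^2L(\theta^*)=Dz^T\,\nabla_z^2\big(\tfrac12|r|^2\big)\,Dz .
\]
At a saddle, the corresponding block of the middle matrix is $R_i\nabla^2R_i$, so $\nabla^2L$ has a negative eigenvalue. Then $DV=-P\nabla^2L$ has a positive eigenvalue, because it is similar to $-P^{1/2}\nabla^2L\,P^{1/2}$. Apply $(\ast)$.

(ii) Discard the initial points at which, for some scalar $R_i,R_j$ with $i\ne j$ and some $s,s'\in S\setminus\{0\}$,
\[
R_i(z_i)=0\qquad\text{or}\qquad s'R_i(z_i)=sR_j(z_j).
\]
By analyticity they form a null set in $U$. Suppose $T_+<\infty$. By maximality $K(\theta^*)$ is singular, so some block $i$ of $z(\theta^*)$ is critical. Its value $e^{-T_+}r_i(0)$ belongs to $S\setminus\{0\}$. A second critical block would give one of the discarded proportionality relations at time $0$. So $i$ is unique, and, as there is no trap, this block is a saddle.

Consider the vector field $V=-J^T\operatorname{adj}(K)\,r$. It is smooth on $\R^p$ and equals $\det K$ times the Gauss--Newton field where $K\succ0$. Let $w^T$ be the row of $J$ belonging to $R_i$. Let $B$ consist of the other rows, and let $\hat r$ consist of the other residuals. Near $\theta^*$, $B$ has full row rank, and we set
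\[
B^\dagger=B^T(BB^T)^{-1},\qquad \Pi=I-B^\dagger B .
\]
Then $\det K=\det(BB^T)|\Pi w|^2$. The Gauss--Newton velocity is the least-norm solution of $B\dot\theta=-\hat r$ and $w\cdot\dot\theta=-r_i$, namely
\[
\dot\theta=-B^\dagger\hat r-\frac{r_i-w\cdot B^\dagger\hat r}{|\Pi w|^2}\,\Pi w .
\]
Consequently
\[
V=-\det(BB^T)\Big(|\Pi w|^2B^\dagger\hat r+(r_i-w\cdot B^\dagger\hat r)\,\Pi w\Big).
\]
This holds where $K\succ0$, which is a dense subset of $U$, and so it holds throughout a neighborhood of $\theta^*$. Since $w(\theta^*)=0$, we obtain
\[
V(\theta^*)=0,\qquad DV(\theta^*)=-\det(BB^T)\,\Pi M,\qquad M=Dz_i^T\,(R_i\nabla^2R_i)\,Dz_i .
\]
Choose $\zeta$ with $\zeta^T(R_i\nabla^2R_i)\zeta<0$. By surjectivity there is $\eta$ such that $Dz\,\eta$ equals $\zeta$ in block $i$ and zero in all other blocks. Then $B\eta=0$, so $\Pi\eta=\eta$ and $\eta^T\Pi M\Pi\eta<0$. The matrices $\Pi M$ and $\Pi M\Pi$ have the same nonzero eigenvalues. Hence $DV(\theta^*)$ has a positive eigenvalue.

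The time change $d\tau=dt/\det K$ turns the Gauss--Newton trajectory into an orbit of $V$ converging to $\theta^*$. By uniqueness, this orbit takes infinite time to reach the equilibrium. So $\theta_0$ belongs to the null set of $(\ast)$ for $V$.

(iii) At a critical point of $R_i$, two components of $\nabla R_i$ have independent differentials. The singular set of $K$ in $U$ is therefore covered by countably many submanifolds of codimension two. The initial points whose orbits meet one of them lie in a smooth image of a manifold of dimension $p-1$, which is null.
\end{proof}

\begin{lemma}\label{lem:confine}
Under Assumptions~\ref{ass:net} and \ref{ass:pde}, for a suitable $\beta$, there are events $\mathcal G_m$ with $\Prob(\mathcal G_m)\to1$ on which the following hold for the network. We have $\Theta\succeq\lambda I$ on $\mathcal B_m$. The unit ball about each $\theta(t)$ lies in $\mathcal B_m$. The solution converges as $t\uparrow T_+$, and the conclusions of Lemma~\ref{lem:avoid} hold. If the $R_i$ grow at most polynomially, $\mathcal G_m$ has overwhelming probability.
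\end{lemma}
\begin{proof}
Let $\mathcal G_m$ be the event that $\Theta\succeq\lambda I$ on $\mathcal B_m$, that $E(r(0))+1<(\log m)^\beta$, and that $\theta_0$ avoids the null set of Lemma~\ref{lem:avoid}. Until the solution leaves $\mathcal B_m$, its length is at most $E(r(0))$ by Lemma~\ref{lem:length}. So it never leaves, and the stated properties follow.

The first condition is covered by \eqref{eq:lazy}. The second has probability tending to one because $z(\theta_0)$ is tight. Under polynomial growth, and for $\beta$ large enough, it follows from $|z(\theta_0)|\le\log m$. The third holds almost surely because $\theta_0$ has a density.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

By the convergence in total variation in Lemma~\ref{lem:init}, we can couple the networks with $Z$ so that $\Prob(z(\theta_0)=Z)\to1$. To prove convergence in probability, it suffices to find, inside any subsequence of widths, a further subsequence along which convergence is almost sure. We may therefore fix an outcome for which $\sqrt m(\log m)^{-c}\varepsilon_m\to0$ and, for all large $m$, $z(\theta_0)=Z$. For (ii) and (iii) we may also assume that $\mathcal G_m$ holds for all large $m$. Constants below may depend on $Z$. The map $(z,\Theta)\mapsto\Lambda(z)\Theta\Lambda(z)^T$ is locally Lipschitz, so it suffices to estimate $|z-\bar z|$.

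\emph{Part (i).} By \eqref{eq:res}, the solution $\bar z$ is global, and $\theta(t)\in\mathcal B_m$ on $[0,T]$ for large $m$. The field $v$ is smooth near the compact set $\bar z([0,T])\times\{\bar\Theta\}$. Gr\"onwall's inequality, applied until the first exit from a neighborhood of that set, gives
\begin{equation}\label{eq:finite}
\sup_{t\le T}|z(t)-\bar z(t)|\le C_T\,\varepsilon_m\qquad\text{for large }m .
\end{equation}

\emph{Part (ii).} Apply Lemmas~\ref{lem:length} and \ref{lem:avoid} to the linear model, whose initial point $\bar\Theta^{-1/2}Z$ has a density. Almost surely $\bar z$ is global and converges to a point $z^*$ whose blocks are zeros or traps. The network flow is global by Lemma~\ref{lem:confine}. For $\gamma=0$, the matrix $\Lambda(\bar z(t))$ has full row rank at every finite time, so $v$ is again smooth near $\bar z([0,T])\times\{\bar\Theta\}$. Thus \eqref{eq:finite} holds in all the cases considered.

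Given $\delta>0$, take $\delta'$ from Lemma~\ref{lem:trap}. Choose $T$ so that $|\bar z(t)-z^*|<\min\{\delta,\delta'/2\}$ for $t\ge T$. For large $m$, \eqref{eq:finite} gives $|z(T)-z^*|<\delta'$, and $\lambda I\preceq\Theta\preceq\lambda'I$ holds on the unit ball about $\theta(T)$. Lemma~\ref{lem:trap} gives $|z(t)-z^*|<\delta$ for all $t\ge T$. Therefore $\limsup_m\sup_{t\ge0}|z(t)-\bar z(t)|\le2\delta$, and $\delta$ was arbitrary.

\emph{Part (iii).} Now $r(z^*)=0$ and $\Lambda(z^*)$ has full row rank. Write $v(z,\Theta)=P(z,\Theta)r(z)$ and $G(z,\Theta)=g(\Lambda(z)\Theta\Lambda(z)^T)$. On a small compact convex neighborhood of $(z^*,\bar\Theta)$, the matrices $P$ and $G$ are Lipschitz, and $G\succeq\mu I$ for some $\mu>0$. By the proof of (ii), there is $T$ such that both trajectories stay in this neighborhood after time $T$, for all large $m$. Put $\bar r=r(\bar z)$. Then $|\bar r(t)|\le Ce^{-\mu(t-T)}$, and
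\begin{align*}
\tfrac d{dt}(z-\bar z)&=P(z,\Theta)(r-\bar r)+\big(P(z,\Theta)-P(\bar z,\bar\Theta)\big)\bar r,\\
\tfrac d{dt}(r-\bar r)&=-G(z,\Theta)(r-\bar r)-\big(G(z,\Theta)-G(\bar z,\bar\Theta)\big)\bar r .
\end{align*}
With $\xi=|z-\bar z|$ and $\eta=|r-\bar r|$, it follows that, almost everywhere on $[T,\infty)$,
\[
\dot\xi\le C\eta+C(\xi+\varepsilon_m)e^{-\mu(t-T)},\qquad
\dot\eta\le-\mu\eta+C(\xi+\varepsilon_m)e^{-\mu(t-T)} .
\]
The quantity $Y=\xi+C\eta/\mu+\varepsilon_m$ satisfies $\dot Y\le C'e^{-\mu(t-T)}Y$. Hence $Y(t)\le e^{C'/\mu}Y(T)$ for all $t\ge T$, and $Y(T)=O(\varepsilon_m)$ by \eqref{eq:finite}. \qed

\section{Proof of Proposition~\ref{prop:moves}}\label{app:moves}

We need a Liouville property, which we do not claim as new. The planar case is due to Aronsson \cite{aronsson}, and the proof below follows the maximum principle method of Evans \cite{evans} for smooth solutions.

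\begin{lemma}\label{lem:liouville}
If $\varphi\in C^\infty(\R^q)$ satisfies $\nabla\varphi^T\nabla^2\varphi\,\nabla\varphi=0$ everywhere, then $\varphi$ is affine.
\end{lemma}
\begin{proof}
Put $v=\nabla\varphi$, $A=\nabla^2\varphi$, $w=Av$ and $s=1+|v|^2$. Let a prime denote the derivative $v\cdot\nabla$. Then $v'=w$, $\nabla s=2w$ and $s'=0$. The matrix $Dw=A^2+A'$ is symmetric, and differentiating $v\cdot w=0$ gives $w'=-Aw$. Hence $(|w|^2/2)'=-w^TAw$ and
\[
(|w|^2/2)''=3|Aw|^2-w\cdot\nabla(|w|^2/2).
\]
Since $v\cdot Aw=|w|^2$, we have $|Aw|^2\ge|w|^4/s$. For $f=|w|^2/(2s^2)$ this yields $f''+w\cdot\nabla f\ge12sf^2-8sf^2$, that is,
\begin{equation}\label{eq:bern}
v^T\nabla^2f\,v+2w\cdot\nabla f\ge4sf^2 .
\end{equation}
Suppose $f(y_0)>0$, and put $h=f^{-1/2}$ on $\{f>0\}$. For $\delta>0$, the function $h+\delta|y-y_0|^2$ attains its minimum on this open set. At a minimizer,
\[
h\le h(y_0),\qquad |\nabla h|\le2\sqrt{\delta h(y_0)},\qquad \nabla^2h\succeq-2\delta I .
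\]
Substitute $f=h^{-2}$, $|v|^2\le s$ and $|w|=\sqrt2\,s/h$ in \eqref{eq:bern}. This gives $4\le6|\nabla h|^2+4\delta h+4\sqrt2|\nabla h|$, which is false for small $\delta$.

Thus $w\equiv0$, and $|v|$ is constant. If the constant is not zero, normalize it to $1$. Since $v'=0$, the gradient curves are straight lines, so $\varphi(y+tv(y))=\varphi(y)+t$ for all $t\in\R$. As $\varphi$ is $1$-Lipschitz,
\[
|\varphi(\tilde y)-\varphi(y)-t|\le|\tilde y-y-tv(y)| .
\]
Letting $t\to\pm\infty$ gives $\varphi(\tilde y)=\varphi(y)+v(y)\cdot(\tilde y-y)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moves}]
Put $\Gamma=\nabla R_i^T\bar\Theta_{ii}\nabla R_i$, so that $\bar K_{ii}(t)=\Gamma(\bar z_i(t))$. Apply Lemma~\ref{lem:liouville} to $\varphi(y)=R_i(\bar\Theta_{ii}^{1/2}y)$. Since $R_i$ is not affine,
\begin{equation}\label{eq:nonzero}
\nabla\Gamma^T\bar\Theta_{ii}\nabla R_i\not\equiv0 .
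\end{equation}
In particular $\Gamma$ is a nonconstant analytic function, so $\Gamma(Z_i)$ has no atoms. Next,
\[
\frac d{dt}\bar K_{ii}(0)=-\nabla\Gamma(Z_i)^T\sum_j\bar\Theta_{ij}\,DR_j(Z_j)^TR_j(Z_j)
\]
is an analytic function of $Z$. Suppose it vanishes identically. For $j\ne i$, the vector $DR_j^TR_j$ tends to zero along minimizers of $|R_j(\zeta)|^2+\delta|\zeta|^2$ as $\delta\downarrow0$. Passing to this limit in all blocks $j\ne i$ gives $R_i\,\nabla\Gamma^T\bar\Theta_{ii}\nabla R_i\equiv0$. By analyticity this contradicts \eqref{eq:nonzero}. So the derivative is almost surely nonzero, and Theorem~\ref{thm:limit}(i) gives the first limit.

For the second limit, the chain rule and Lemma~\ref{lem:lip} show that $\nabla^2_\theta(R_i\circ z_i)(\theta_0)$ differs from $Dz_i^T\,\nabla^2R_i\,Dz_i$ by a matrix whose norm tends to zero in probability. The norm of this product is $\|\Theta_{ii}^{1/2}\nabla^2R_i\,\Theta_{ii}^{1/2}\|$, which converges by Lemma~\ref{lem:init} and the coupling. The limit is almost surely positive because $\nabla^2R_i$ is analytic and not identically zero.
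\end{proof}

\section{Proofs of Theorem~\ref{thm:criterion} and Proposition~\ref{prop:eig}}\label{app:criterion}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
(i) On the event $\mathcal G_m$ of Lemma~\ref{lem:confine}, the solution converges to a point $\theta^*\in U$. If $\gamma>0$, Lemma~\ref{lem:avoid}(i) shows that every block of $z(\theta^*)$ is a zero. If $\gamma=0$, Lemma~\ref{lem:avoid}(ii) gives $T_+=\infty$. Then $J(t)$ has full row rank for all $t$, and $r(t)=e^{-t}r(0)$ by \eqref{eq:res}.

(ii) Choose $z^*$ so that every block is a zero or a trap, and at least one block is a trap. Let $c_0=\frac12|r(z^*)|^2>0$. Choose $\delta$ so that $|r(z)|\ge|r(z^*)|$ for $|z-z^*|\le\delta$, and take $\delta'$ from Lemma~\ref{lem:trap}. By Lemma~\ref{lem:init} and \eqref{eq:lazy}, the hypotheses of Lemma~\ref{lem:trap} hold at $t_0=0$ with probability tending to $\Prob(|Z-z^*|<\delta')>0$. Almost surely on this event $K(\theta_0)\succ0$, so the flow is defined also for $\gamma=0$.

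On this event $L\ge c_0$ throughout, and the solution has finite length, so it has a limit $\theta^*$. If $\gamma>0$, then $\theta^*$ is an equilibrium with $J^Tr=0$ and $r\ne0$, so $K(\theta^*)$ is singular. If $\gamma=0$, then $L(t)=e^{-2t}L(0)\ge c_0$ forces $T_+<\infty$, and $K(\theta^*)$ is singular by maximality. Note that \eqref{eq:G} was used only near $z^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eig}]
(i) On $\mathcal G_m$, we have $\Theta(\theta^*)\succ0$ and $r(z(\theta^*))=0$. By regularity $\Lambda$ has full row rank at that point, so $K(\theta^*)\succ0$. Exponential decay follows from $\dot L\le-2g(\lmin(K))L$.

(ii) We have $K(t)\succ0$ at every finite time. This follows from Theorem~\ref{thm:criterion}(i) if $\gamma=0$, and from Lemma~\ref{lem:avoid}(iii) otherwise. Together with (i) and continuity, it gives $\lambda_m>0$ and the stated bound on the loss. The same argument for the linear model gives $\bar\lambda>0$ almost surely. Finally, $|\lambda_m-\bar\lambda|\le\Delta_m(\infty)$, which tends to zero by Theorem~\ref{thm:limit}.

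(iii) If all $R_i$ are of type (a), then $\bar\lambda\ge\kappa^2\lmin(\bar\Theta)$. Otherwise $\inf|\nabla R_i|=0$ for some scalar $R_i$. Since
\[
\bar\lambda\le\bar K_{ii}(0)\le\|\bar\Theta\|\,|\nabla R_i(Z_i)|^2
\]
and $Z_i$ has full support, $\Prob(\bar\lambda<\epsilon)>0$ for every $\epsilon>0$.
\end{proof}

\end{document}
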